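# Lower Bounds for SDP Relaxations of Graph Cuts with Few Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral relaxation of max-cut on $n$ vertices has one linear constraint, and the standard semidefinite programming (SDP) relaxation has $n$. De Bie and Cristianini (2006) proposed a cascade of relaxations between these extremes, for max-cut and for the normalized cut, and asked how its constraints should be chosen.

We prove a lower bound for every choice made before the graph is seen, and more generally for every SDP that refines the spectral relaxation. Suppose the SDP has at most $k$ linear constraints, of any form, and a matrix variable of size at most $e^k$. If the extreme unit eigenvector of a graph has entries much smaller than $k^{-1/2}$, then for almost every numbering of the vertices the SDP returns essentially the spectral bound. This holds for max-cut, and for the normalized cut of regular graphs up to a small additive error. The threshold $k^{-1/2}$ is sharp up to a constant factor.

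We deduce that a relaxation with positive semidefinite label matrices needs $\Omega(n)$ constraints or size $2^{\Omega(n)}$ to beat the ratio $1/2$ for max-cut by a constant, even on regular graphs. For maximizing a positive semidefinite quadratic form over $\{-1,1\}^n$, the same bound holds for every constant ratio, with no assumption on the label matrices.

**Keywords:** semidefinite programming, spectral relaxation, normalized graph cut, max-cut, integrality gap, extended formulation

## 1. Introduction

Consider a graph on $n$ vertices with a symmetric nonnegative affinity matrix $A$, degree vector $d=A\mathbf 1$ and degree matrix $D=\mathrm{diag}(d)$. A bipartition is described by a label vector $y\in\{-1,1\}^n$, or by its label matrix $\Gamma=yy'$. The weight of the cut is $\frac14\langle\Gamma,D-A\rangle$. A relaxation replaces the set of label matrices by a tractable convex set that contains them.

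**Two extremes.** The constraints $\Gamma\succeq0$ and $\mathrm{tr}\,\Gamma=n$ give the spectral relaxation. For max-cut it can be off by a factor close to 2 on regular graphs. The constraints $\Gamma\succeq0$ and $\mathrm{diag}(\Gamma)=\mathbf 1$ give the relaxation of Goemans and Williamson (1995), with ratio $0.878$. The improvement costs $n$ linear constraints, and hence $n$ dual variables.

**The middle ground.** De Bie and Cristianini (2006) keep only $m$ aggregated constraints,
$$\Gamma\succeq0,\qquad W'\mathrm{diag}(\Gamma)=W'\mathbf 1,\qquad W\in\mathbb R^{n\times m},\tag{1}$$
and leave the best choice of $W$ open. Their complexity analysis treats the number of dual variables and the matrix size as separate resources. This suggests a broader question. Can a few well-designed constraints, perhaps on a much larger auxiliary matrix, do the work of the $n$ diagonal ones?

For refinements of the spectral relaxation that are fixed before the graph is seen, we show that they cannot. With $o(n)$ constraints, even an auxiliary matrix of size $2^{o(n)}$ does not help.

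### 1.1 Earlier Lower Bounds

The theory of extended formulations bounds the matrix size. Lee et al. (2015) proved superpolynomial lower bounds for SDP relaxations of constraint satisfaction problems. Kothari and Lin (2026) obtained nearly exponential ones for problems such as Max 3-XOR. Bounds of this kind cannot address our question, because the guarantees we study are attained by an SDP of size $n$.

Braun et al. (2012) and Fawzi (2018) proved exponential lower bounds for approximating certain spectrahedra by linear programs. These concern diagonal matrix variables, and so do not cover even the spectral relaxation. Kummer (2016) and Li and Shu (2026) bound the size of linear matrix inequalities without auxiliary variables, but only for exact descriptions.

The closest statement we know is Theorem 6 of De Bie and Cristianini (2006). It says that their particular SDP for the normalized cut has the spectral value. We know of no earlier lower bound of the present kind for arbitrary constraints on an arbitrary auxiliary matrix.

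One step of our proof exchanges random variables one at a time inside a trace exponential, using the theorem of Stahl (2013). This technique is due to Tropp (2026), who applied it to sums of independent random matrices. Other borrowed ideas are credited where they appear.

### 1.2 Paper Outline

- Section 2 defines the model and states the main result, Theorem 2. It then applies the theorem to the normalized cut and discusses its sharpness.
- Section 3 proves the theorem. The proof rests on a normal form for SDPs with few constraints, which is established in Appendix A.
- Section 4 treats max-cut and positive semidefinite quadratic forms. It also shows that the cascade (1) has the optimal worst-case max-cut ratio, up to a constant factor, among refinements of the spectral relaxation of equal complexity.

## 2. Relaxations of Low Complexity

Table 1 collects the notation. Logarithms are natural.

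| Symbol | Meaning |
|---|---|
| $\mathbb S^n$ | real symmetric $n\times n$ matrices, with $\langle B,\Gamma\rangle=\mathrm{tr}(B\Gamma)$ |
| $\Vert B\Vert$, $\Vert B\Vert_*$ | operator norm, nuclear norm |
| $\lvert v\rvert$, $\Vert v\Vert_\infty$ | Euclidean norm, largest absolute entry |
| $J$ | the centering matrix $I-\mathbf 1\mathbf 1'/n$ |
| $z_\pi$, $A_\pi$ | a vector and a matrix renumbered by the permutation $\pi$ |
| $\mathrm{val}(B)$ | $\sup_{\Gamma\in\mathcal R}\langle B,\Gamma\rangle/n$ |

Table 1: Notation.

### 2.1 A General Model

An SDP of size $N$ with $m$ constraints describes a set
$$\mathcal R=\{\Phi(X):\ X\in\mathbb S^N,\ X\succeq0,\ \langle\Lambda_j,X\rangle=b_j\ \ (j=1,\dots,m)\},$$
where $\Phi:\mathbb S^N\to\mathbb S^n$ is affine. The data $\Phi,\Lambda_j,b_j$ are arbitrary. They need not be symmetric under renumbering or efficiently computable. An inequality is encoded with a slack variable. Block-diagonal structure and the subspace trick $\Gamma=RXR'$ cost no constraints.

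**Definition 1** *Let $k\ge1$ and $\kappa\ge1$. The set $\mathcal R$*

- *has **complexity at most $k$** if it has such a description with $m\le k$ and $N\le e^k$;*
- *is a **relaxation** if it contains $yy'$ for all $y\in\{-1,1\}^n$;*
- ***refines the spectral relaxation** if $\Gamma\succeq0$ and $\mathrm{tr}\,\Gamma=n$ for all $\Gamma\in\mathcal R$;*
- *is **$\kappa$-bounded** if $\|J\Gamma J\|_*\le\kappa n$ for all $\Gamma\in\mathcal R$.*

A set that refines the spectral relaxation is 1-bounded. The cascade (1) is an example whenever $\mathbf 1$ lies in the column space of $W$. For a $\kappa$-bounded set,
$$|\mathrm{val}(B_1)-\mathrm{val}(B_2)|\le\kappa\|B_1-B_2\|\qquad\text{if }B_1\mathbf 1=B_2\mathbf 1=0.\tag{2}$$

### 2.2 Collapse to the Spectral Relaxation

The weakness of the spectral relaxation is that it contains $nzz'$ for every unit vector $z$, however unlike a label vector $z$ may be. Our main result says that low complexity forces nearly the same weakness. To allow label and balance constraints, we do not require $\mathcal R$ to contain every label matrix.

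**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $\mathcal R$ be $\kappa$-bounded, have complexity at most $k$, and contain $yy'$ for at least a fraction $e^{-k}$ of all $y\in\{-1,1\}^n$. Let $0<\varepsilon<1$, and let $z\perp\mathbf 1$ be a unit vector with*
$$k\|z\|_\infty^2\le c\,(\varepsilon/\kappa)^7.$$
*Then for a uniformly random permutation $\pi$, with probability greater than $1-e^{-k}$, some $\Gamma\in\mathcal R$ satisfies*
$$z_\pi'\Gamma z_\pi\ge(1-\varepsilon)n.$$

We have not tried to optimize the exponent 7 or the constant $c$.

### 2.3 The Normalized Cut

Put $s=\mathbf 1'd$. The normalized cut cost of $y$ is the value at $\Gamma=yy'$ of
$$\frac{\langle\Gamma,D-A\rangle/s}{1-\langle\Gamma,dd'\rangle/s^2}.$$
Let $\mathrm{NC}_{\mathcal R}(A)$ be the infimum of this ratio over those $\Gamma\in\mathcal R$ for which the denominator is positive.

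**Corollary 3** *Let $\mathcal R$ refine the spectral relaxation, have complexity at most $k$, and contain at least a fraction $e^{-k}$ of the label matrices. Let all degrees of $A$ be equal and positive. Let $z\perp\mathbf 1$ be a unit vector with $(D-A)z=\sigma Dz$ and $k\|z\|_\infty^2\le c\varepsilon^7$, where $0<\varepsilon<1$. Then, with probability greater than $1-e^{-k}$,*
$$\sigma_2\le\mathrm{NC}_{\mathcal R}(A_\pi)\le\sigma+2\varepsilon,$$
*where $\sigma_2$ is the second smallest generalized eigenvalue.*

**Proof** The numerator is $\langle\Gamma,I-D^{-1}A_\pi\rangle/n$ and the denominator is $\mathrm{tr}(J\Gamma J)/n$. This gives the lower bound.

Take $\Gamma$ from Theorem 2. Write the denominator as $p+q$, where $p=z_\pi'\Gamma z_\pi/n\ge1-\varepsilon$ and $0\le q\le\varepsilon$. All generalized eigenvalues are at most 2, so the numerator is at most $\sigma p+2q$. Finally, $q/(p+q)\le\varepsilon$. ■

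De Bie and Cristianini (2006, Section 2.4.3) suggest tightening their relaxations by bounding the imbalance, or by giving two points opposite labels. Either change adds one constraint, and a constant fraction of the label matrices survives unless the imbalance bound is very restrictive. Corollary 3 therefore also covers the cascade with these changes.

The corollary leads to a large integrality gap. Join each $i\in\mathbb Z_n$ to $i\pm1,\dots,i\pm\ell$, where $\gamma=\ell/n<1/2$. The eigenvector $z_i=\sqrt{2/n}\cos(2\pi i/n)$ has $\sigma\le20\gamma^2$. Taking $\varepsilon=\gamma^2$ shows that some renumbering has relaxed cost at most $22\gamma^2$, provided $2k/n\le c\gamma^{14}$.

The true cost is at least $\gamma/3$. To see this, fix a nontrivial vertex set $P$. Put $f(j)=|P\triangle(P+j)|$, and let $\bar f$ be the average of $f(1),\dots,f(\ell)$. The cost of $P$ is $\bar f$ divided by the average of $f$ over $\mathbb Z_n$. Averaging $f(j)\le f(t)+f(j-t)$ over $1\le t\le\ell$ gives $f(j)\le3\bar f$ for $|j|\le\ell$. Subadditivity then gives $f(j)\le3\bar f/\gamma$ for all $j$.

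Choosing $\ell$ as small as possible shows that every relaxation covered by Corollary 3 has integrality gap $\Omega((n/k)^{1/14})$.

### 2.4 Discussion

#### 2.4.1 Sharpness

For an integer $k$ with $\log n\le k\le n$, let the columns of $W$ in (1) be the indicator vectors of $k$ nearly equal blocks. This relaxation has complexity at most $k$ and satisfies
$$\Gamma_{ii}\le\lceil n/k\rceil.\tag{3}$$
Suppose $z$ has $t\le k/4$ nonzero entries, all equal to $\pm t^{-1/2}$. Then $z_\pi'\Gamma z_\pi\le t\lceil n/k\rceil\le n/2$ for every $\pi$. So the condition on $k\|z\|_\infty^2$ is necessary, up to the constant.

The exponential scale for $N$ is also correct. A matrix of size $2^n$ with the single constraint $\mathrm{tr}\,X=1$ describes the convex hull of the label matrices exactly, through $\Phi(X)=\sum_yX_{yy}\,yy'$.

#### 2.4.2 Constraints That Depend on the Graph

Some limit on adaptivity is needed. If the columns of $W$ are $\mathbf 1$ and an optimal dual solution of the full max-cut SDP, then two constraints reproduce its value.

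Theorem 2 does tolerate limited adaptivity. By a union bound, a single permutation works for any $e^k$ sets that satisfy its hypotheses. Hence one may inspect the graph and then pick the best relaxation from a fixed list of that length. This does not cover the heuristic that builds $W$ by sorting an eigenvector, since that heuristic draws on a much longer list.

## 3. Proof of the Main Theorem

Suppose that $\mathcal R$ excludes $nz_\pi z_\pi'$, with a margin, for many $\pi$. Each exclusion has a dual certificate. Since there are few dual variables, one certificate must serve an $e^{-O(k)}$ fraction of the permutations. We will show that this certificate also excludes a true label matrix in $\mathcal R$, which is impossible.

### 3.1 A Normal Form

The argument needs the dual matrix to be a Lipschitz function of the objective. This can fail for an arbitrary description of $\mathcal R$. The next proposition restores it after discarding $O(m)$ directions of $\mathbb R^n$. Its bound does not depend on $N$ or $m$.

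**Proposition 4** *Let $\mathcal R$ be $\kappa$-bounded, of size $N$ and with $m$ constraints. Suppose that $\mathcal Y=\{y\in\{-1,1\}^n:yy'\in\mathcal R\}$ is nonempty. Then there exist*

- *a subspace $\mathcal L\subseteq\mathbb S^{N_0}$ of dimension $r\le m+1$ that contains $I$, where $N_0\le N+1$;*
- *a linear functional $b$ on $\mathcal L$ with $b(I)=1$;*
- *an orthogonal projection $\Pi$ on $\mathbb R^n$ with $\Pi\mathbf 1=0$ and $\mathrm{rank}(I-\Pi)\le2r$;*
- *a linear map $G:\mathbb S^n\to\mathbb S^{N_0}$;*

*such that the following hold.*

*(a) $\|G(B)\|\le25\kappa\|B\|_*$ for all $B$.*

*(b) For every $B$, some $\Lambda\in\mathcal L$ satisfies $\Lambda\succeq G(B)$ and $b(\Lambda)\le\mathrm{val}(\Pi B\Pi)$.*

*(c) For every $y\in\mathcal Y$ there is $X_y\succeq0$ such that $\langle\Lambda,X_y\rangle=b(\Lambda)$ for all $\Lambda\in\mathcal L$, and $\langle G(B),X_y\rangle=y'\Pi B\Pi y/n$ for all $B$.*

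*(d) The set $\Delta=\{\Lambda\in\mathcal L:\Lambda\succeq0,\ b(\Lambda)\le1\}$ is compact and has nonempty interior in $\mathcal L$.*

The proof is in Appendix A.

### 3.2 Probabilistic Tools

We use two published results. The second is the standard consequence of the convex distance inequality.

**Lemma 5 (Stahl, 2013)** *For symmetric matrices $E_0,E_1$ there is a finite positive measure $\mu$ of compact support such that $\mathrm{tr}\exp(E_0+tE_1)=\int e^{tx}\,d\mu(x)$ for all real $t$.*

**Lemma 6 (Talagrand, 1995)** *Let $v$ have independent coordinates in $[-M,M]$, and let $\mathcal S$ be a set of probability $p>0$. Let $\varrho(v)$ be the Euclidean distance from $v$ to the convex hull of $\mathcal S$. Then $\mathbb E\exp(\varrho(v)^2/(16M^2))\le1/p$.*

We also need two elementary estimates.

**Lemma 7** *Let $v$ have independent centered coordinates in $[-M,M]$. Let $Q$ be an orthogonal projection of rank at most $4k$, where $k\ge1$. Then $\Pr(|Qv|^2>16M^2k)\le e^{-k}/4$.*

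**Proof** Let $g$ be a standard Gaussian vector. By Hoeffding's lemma,
$$\mathbb Ee^{|Qv|^2/(4M^2)}=\mathbb Ee^{g'Qv/(\sqrt2M)}\le\mathbb Ee^{|Qg|^2/4}\le4^k.$$
Markov's inequality bounds the probability by $4^ke^{-4k}\le e^{-k}/4$. ■

**Lemma 8** *Let $\zeta$ have mean 0 and variance 1, with $|\zeta|\le M_0$. Let $0<\eta\le1/2$ and $M_1=M_0/\eta^2$. Let $\omega$ be independent of $\zeta$, symmetric, with values in $\{0,\pm M_1\}$ and variance $\eta^2$. Then $\mathbb Ee^{t(\zeta+\omega)}\ge\cosh t$ for all real $t$.*

**Proof** Note that $M_0\ge1$. We have
$$\mathbb Ee^{t\zeta}\ge1+\frac{t^2}2-\frac{M_0|t|^3}6,\qquad\mathbb Ee^{t\omega}=1+\sum_{j\ge1}\eta^2M_1^{2j-2}\frac{t^{2j}}{(2j)!}.$$
Both expectations are at least 1, so their product is at least their sum minus 1. Also, $\eta^2M_1^{2j-2}\ge1$ for $j\ge2$. Therefore
$$\mathbb Ee^{t(\zeta+\omega)}-\cosh t\ge t^2\left[\frac{\eta^2}2-\frac{M_0|t|}6+\left(\frac{M_0^2}{\eta^2}-1\right)\frac{t^2}{24}\right].$$
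The quadratic in brackets has discriminant $M_0^2/36-(M_0^2-\eta^2)/12<0$, so it is positive. ■

### 3.3 Proof of Theorem 2

Take $c=40000^{-7}$ and $\eta=\varepsilon/(40000\kappa)$. Since $\|z\|_\infty^2\ge1/n$, the hypothesis gives
$$k/n\le k\|z\|_\infty^2\le\eta^7.\tag{4}$$
Put $\theta=1-\varepsilon$. Suppose for a contradiction that the event $\mathcal E=\{\pi:\mathrm{val}(z_\pi z_\pi')\le\theta\}$ has probability at least $e^{-k}$.

Apply Proposition 4, and note that $r\le2k$ and $N_0\le2e^k$. For $v\in\mathbb R^n$ define
$$B(v)=\frac1n\left(vv'-\mathrm{diag}(v_1^2,\dots,v_n^2)\right).$$
This matrix is affine in each coordinate of $v$ separately, and $\|B(v)\|_*\le2|v|^2/n$.

**Step 1: independent coordinates.** We may assume that $z$ is sorted in increasing order. Put $a=\sqrt n\,z$ and $M_0=\|a\|_\infty$. Draw $n$ entries of $a$ independently and uniformly, and sort them into a vector $\zeta$. If $\pi$ is independent of $\zeta$, then $\zeta_\pi$ has independent coordinates with mean 0 and variance 1.

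We first show that $\zeta$ is close to $a$. Let $\psi(x)=x|x|$, so that $(x_1-x_2)^2\le2|\psi(x_1)-\psi(x_2)|$. Let $F_a$ and $F_\zeta$ be the empirical distribution functions of the numbers $\psi(a_i)$ and $\psi(\zeta_i)$. Since both vectors are sorted,
$$\frac1n\mathbb E|\zeta-a|^2\le2\,\mathbb E\int|F_\zeta-F_a|\le\frac2{\sqrt n}\int_{-M_0^2}^{M_0^2}\sqrt{F_a(1-F_a)}\le\frac{2\sqrt2M_0}{\sqrt n}\le\eta^2.$$
The third inequality uses Cauchy–Schwarz and $\int F_a(1-F_a)\le\frac1n\sum_i|\psi(a_i)|=1$. The last one uses (4).

Let $\omega$ have independent coordinates distributed as in Lemma 8, independently of $\zeta$ and $\pi$. Put
$$v=\zeta_\pi+\omega,\qquad M=2M_0/\eta^2.$$
The coordinates of $v$ are independent, centered and bounded by $M$, and they take finitely many values.

By Markov's inequality, with probability at least $1/2$ both $|\zeta-a|$ and $|\omega|$ are at most $2\eta\sqrt n$. This event is independent of $\pi$. By (4) we have $16M^2k\le64\eta^3n\le\eta^2n$. Applying Lemma 7 with $Q=I-\Pi$, we find that with probability at least $e^{-k}/4$,
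$$\pi\in\mathcal E,\qquad|v/\sqrt n-z_\pi|\le4\eta,\qquad|\Pi v/\sqrt n-z_\pi|\le5\eta.$$
On this event $|v|^2\le(1+9\eta)n$, and
$$\|\Pi B(v)\Pi-z_\pi z_\pi'\|\le5\eta(2+5\eta)+M^2/n\le11\eta.$$
By (2), the set
$$\mathcal V=\{v:\ |v|^2\le(1+9\eta)n,\ \ \mathrm{val}(\Pi B(v)\Pi)\le\theta+11\kappa\eta\}$$
therefore has probability at least $e^{-k}/4$.

**Step 2: one certificate for many vectors.** We use a volume argument like the one Blum and Kalai (1999) gave for universal portfolios.

For $v\in\mathcal V$, part (b) provides $\Lambda_v\succeq G(B(v))$ with $b(\Lambda_v)\le\theta+11\kappa\eta$. Part (a) gives $\|G(B(v))\|\le60\kappa$. Hence
$$\Lambda_v+60\kappa I+\kappa\eta\Delta\subseteq\rho\Delta,\qquad\text{where }\rho=60\kappa+\theta+12\kappa\eta\le63\kappa.$$
A uniformly random point of $\rho\Delta$ thus dominates $\Lambda_v+60\kappa I$ with probability at least $(\eta/63)^r$.

Average over $v$, fix a good point of $\rho\Delta$, and subtract $60\kappa I$ from it. We obtain $\Lambda_*\in\mathcal L$ with
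$$b(\Lambda_*)\le\theta+12\kappa\eta,\tag{5}$$
such that the set $\mathcal S=\{v\in\mathcal V:G(B(v))\preceq\Lambda_*\}$ has probability $p\ge\frac14e^{-k}(\eta/63)^{2k}$. In particular,
$$\log(1/p)\le5k\log(1/\eta).\tag{6}$$

**Step 3: an exponential moment.** Put $F(v)=\lambda_{\max}(G(B(v))-\Lambda_*)$ and $K=50\kappa$. For a unit vector $\xi$, define
$$q_\xi(v)=\xi'G(B(v))\xi+K|v|^2/n.$$
By (a), this is a quadratic form with $0\le q_\xi(v)\le2K|v|^2/n$. Consequently
$$F(v)+K|v|^2/n=\max_\xi\,\bigl(q_\xi(v)-\xi'\Lambda_*\xi\bigr)$$
is convex in $v$. It is at most $K(1+9\eta)$ on $\mathcal S$, and so also on the convex hull of $\mathcal S$.

Let $u$ be the point of this hull nearest to $v$, and let $\varrho=|v-u|$. Since $|u|^2\le2n$,
$$q_\xi(v)-q_\xi(u)\le\frac{2K}n\left(2|u|\varrho+\varrho^2\right)\le K\left(2\eta+\frac{6\varrho^2}{\eta n}\right).$$
It follows that
$$F(v)\le K\left(11\eta+1-\frac{|v|^2}n+\frac{6\varrho^2}{\eta n}\right).\tag{7}$$

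Choose
$$\beta=\frac{\eta n}{192KM^2}=\frac{\eta^5}{38400\,\kappa\|z\|_\infty^2}\ge\frac k{38400\,\kappa\eta^2}.\tag{8}$$
Lemma 6 gives $\mathbb E\exp(12\beta K\varrho^2/(\eta n))\le1/p$.

For $t\ge0$ we have $\mathbb Ee^{-tv_i^2}\le\exp(-t+t^2M^2)$, because $\mathbb Ev_i^2\ge1$ and $\mathbb Ev_i^4\le2M^2$. Taking $t=2\beta K/n$ gives
$$\mathbb E\exp\bigl(2\beta K(1-|v|^2/n)\bigr)\le\exp(2\beta K\eta/96).$$
Combining these two bounds with (7) by Cauchy–Schwarz, we get
$$\mathbb Ee^{\beta F(v)}\le p^{-1/2}e^{600\beta\kappa\eta}.\tag{9}$$

**Step 4: passing to label vectors.** Let
$$\Theta(v)=\mathrm{tr}\exp\bigl(\beta(G(B(v))-\Lambda_*)\bigr).$$
When all coordinates but $v_i$ are fixed, the exponent is affine in $v_i$. By Lemma 5, $\Theta$ is then a positive mixture of exponentials in $v_i$. By Lemma 8, replacing $v_i$ with an independent uniform sign cannot increase the expectation of $\Theta$. We replace all $n$ coordinates in turn. For $y$ uniform in $\{-1,1\}^n$, this yields
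$$\mathbb Ee^{\beta F(y)}\le\mathbb E\,\Theta(y)\le\mathbb E\,\Theta(v)\le2e^k\,\mathbb Ee^{\beta F(v)}.\tag{10}$$

By Lemma 7 and (4), with probability at least $\frac34e^{-k}$ we have both $y\in\mathcal Y$ and $|\Pi y|^2\ge(1-\eta)n$. For such $y$ the matrix $X_y$ of part (c) has trace $b(I)=1$. Using (5),
$$F(y)\ge\langle G(B(y))-\Lambda_*,X_y\rangle=\frac{|\Pi y|^4-|\Pi y|^2}{n^2}-b(\Lambda_*)\ge\varepsilon-15\kappa\eta.$$
Together with (6), (9) and (10), this gives
$$\beta(\varepsilon-615\kappa\eta)\le2k+1+\tfrac52k\log(1/\eta)\le k/\eta.$$
By (8) we conclude that $\varepsilon\le39015\,\kappa\eta<\varepsilon$, a contradiction. ■

## 4. Implications Beyond the Normalized Cut

### 4.1 Max-Cut

Write $\mathrm{MC}_{\mathcal R}(A)=\sup_{\Gamma\in\mathcal R}\frac14\langle\Gamma,D-A\rangle$. The spectral bound is $n\sigma_{\max}/4$, where $\sigma_{\max}$ is the largest eigenvalue of $D-A$. Our first consequence concerns individual graphs, which need not be regular.

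**Corollary 9** *Let $\mathcal R$ be a relaxation of complexity at most $k$ that refines the spectral relaxation. Suppose that $\sigma_{\max}$ has a unit eigenvector $z\perp\mathbf 1$ with $k\|z\|_\infty^2\le c\varepsilon^7$, where $0<\varepsilon<1$. Then, with probability greater than $1-e^{-k}$,*
$$(1-\varepsilon)\,n\sigma_{\max}/4\le\mathrm{MC}_{\mathcal R}(A_\pi)\le n\sigma_{\max}/4.$$

**Proof** Use $\sigma_{\max}zz'\preceq D-A\preceq\sigma_{\max}I$ and Theorem 2. ■

For a worst-case statement, the trace condition can be dropped.

**Theorem 10** *There is an absolute constant $c_1>0$ with the following property. Let $0<\varepsilon\le1/2$. Let $\mathcal R$ be a relaxation that consists of positive semidefinite matrices and has complexity at most $k\le c_1\varepsilon^8n$. Then some regular unweighted graph on $n$ vertices, with edge set $E$, has maximum cut at most $(\frac12+\varepsilon)|E|$ and relaxed value at least $(1-\varepsilon)|E|$.*

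**Proof** Since $k\ge1$, we have $n\ge1/(c_1\varepsilon^8)$. If some $\Gamma\in\mathcal R$ has $\mathrm{tr}(J\Gamma J)>2n$, take the complete graph. Its relaxed value exceeds $n^2/2$, and its maximum cut is at most $n^2/4$.

Otherwise $\mathcal R$ is 2-bounded. Choose an even integer $g$ with $1/\varepsilon\le g\le2/\varepsilon$. Since $2g$ and $g+1$ are coprime and $n$ is large, there is a multiple $t$ of $2g$ in $[\varepsilon n/2,\varepsilon n]$ such that $g+1$ divides $n-t$.

Cover $t$ vertices by disjoint copies of $K_{g,g}$, and the rest by disjoint copies of $K_{g+1}$. This graph is $g$-regular. Any cut contains at most a fraction
$$\frac12+\frac1{2g}+\frac t{2n}\le\frac12+\varepsilon$$
of its edges.

Let $z$ equal $\pm t^{-1/2}$ on the two sides of the bipartite components, and 0 elsewhere. Then $z\perp\mathbf 1$ and $D-A\succeq2g\,zz'$. For $c_1$ small enough, $k/t\le c(\varepsilon/2)^7$. Theorem 2 now gives a renumbering whose relaxed value is at least $(1-\varepsilon)gn/2=(1-\varepsilon)|E|$. ■

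Thus the Goemans–Williamson relaxation uses the fewest constraints possible, up to a constant factor, among subexponential relaxations with positive semidefinite label matrices that beat $1/2$ by a constant.

On irregular graphs we can determine the entire trade-off.

**Theorem 11** *Let $k$ be an integer with $\log n\le k\le n$. Among relaxations of complexity at most $k$ that refine the spectral relaxation, the smallest worst-case ratio of relaxed value to maximum cut is $\Theta(n/k)$. The cascade (1) with $k$ nearly equal blocks attains this order.*

**Proof** By (3), each edge contributes at most $\lceil n/k\rceil$ times its weight to the value of the cascade. The maximum cut is at least half the total weight, so the ratio is at most $2\lceil n/k\rceil$.

For the lower bound, let $t$ be the smallest even integer with $t\ge2^7k/c$. If $t>n$, it suffices that every ratio is at least 1. Otherwise take a matching on $t$ vertices and leave the other vertices isolated. The maximum cut is $t/2$, and $\sigma_{\max}=2$ has an eigenvector with nonzero entries $\pm t^{-1/2}$. Corollary 9 with $\varepsilon=1/2$ gives a renumbering with relaxed value at least $n/4$. ■

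### 4.2 Positive Semidefinite Quadratic Forms

For $B\succeq0$, the standard SDP approximates $\max_yy'By$ within a factor $\pi/2$ (Nesterov, 1998). For this problem we need no assumption on the label matrices.

**Theorem 12** *Let $\mathcal R$ be any relaxation of complexity at most $k$. Suppose that*
$$\sup_{\Gamma\in\mathcal R}\langle B,\Gamma\rangle\le\alpha\max_{y\in\{-1,1\}^n}y'By\qquad\text{for all }B\succeq0.$$
*Then $\alpha\ge c_2(n/k)^{1/8}$, where $c_2>0$ is an absolute constant.*

**Proof** Clearly $\alpha\ge1$. Add the constraint $\mathrm{tr}\,\Gamma=n$. The result is a relaxation of complexity at most $2k$ with the same guarantee.

Given $\Gamma$ in it, let $B$ be the projection onto the span of the eigenvectors of $\Gamma$ with positive eigenvalues. The guarantee shows that these eigenvalues sum to at most $\alpha n$. Hence $\|\Gamma\|_*\le2\alpha n$, and the relaxation is $2\alpha$-bounded.

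Let $t$ be the smallest even integer with $t\ge2k(4\alpha)^7/c$, so that $t=O(k\alpha^7)$. If $t>n$ we are done. Otherwise let $z\perp\mathbf 1$ have $t$ nonzero entries $\pm t^{-1/2}$. By Theorem 2 with $\varepsilon=1/2$, some $B=z_\pi z_\pi'$ has relaxed value at least $n/2$. Its true optimum is $t$. Therefore $n/2\le\alpha t=O(k\alpha^8)$. ■

## 5. Conclusions

A refinement of the spectral relaxation with $k$ constraints and size $e^k$ cannot reliably tell a label vector from a randomly renumbered centered unit vector whose entries are well below $k^{-1/2}$. The cascade already reaches this scale. In this sense, and in its worst-case ratio for max-cut, no other choice of constraints or auxiliary variables improves it by more than a constant factor.

Three questions remain. We do not know whether Theorem 10 holds when the label matrices may be indefinite. Our results do not cover constraints computed from the graph with unrestricted adaptivity, such as the sorted-eigenvector choice of $W$. Finally, we do not know the best exponents in Theorems 2 and 12.

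## Appendix A. Proof of Proposition 4

Briët et al. (2015) rescale semidefinite factorizations to obtain norm bounds that depend on the matrix size. We need a bound independent of that size, and we obtain it from the volume of the set of dual certificates.

We use the Prékopa–Leindler inequality in two forms (Prékopa, 1973). First, marginals of log-concave functions are log-concave. Second, if nonnegative integrable functions satisfy $f_{1/2}(\frac{x_0+x_1}2)\ge\sqrt{f_0(x_0)f_1(x_1)}$ for all $x_0,x_1$, then $\int f_{1/2}\ge(\int f_0\int f_1)^{1/2}$.

**Preliminary reductions.** Choose a feasible preimage of $yy'$ for each $y\in\mathcal Y$, and choose $T>0$ larger than all their traces. Add one row and column to $X$, and impose $\mathrm{tr}\,X=T$ on the enlarged matrix. The image may shrink, but it still contains these label matrices. The trace constraint lets us take $\Phi$ to be linear.

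Next, restrict all matrices to the span of the ranges of the feasible matrices. The feasible set $\mathcal X$ is now compact and contains some $X^\circ\succ0$.

Let $\mathcal L$ be the span of the constraint matrices. It contains $I$ and has dimension $r\le m+1$. For $\Lambda\in\mathcal L$, the number $b(\Lambda)=\langle\Lambda,X\rangle$ is the same for all $X\in\mathcal X$. Since $X^\circ\succ0$ and $I\in\mathcal L$, property (d) holds.

Define a linear map $H$ by $\langle H(B),X\rangle=\langle JBJ,\Phi(X)\rangle/n$, and put
$$\mathcal K_B=\{\Lambda\in\mathcal L:\Lambda\succeq H(B)\}.$$
By Slater's condition there is $\Lambda_B\in\mathcal K_B$ with
$$b(\Lambda_B)=\max_{X\in\mathcal X}\langle H(B),X\rangle\le\mathrm{val}(JBJ)\le\kappa\|B\|.\tag{11}$$

**A potential function.** Put $\tau=r/\kappa$ and
$$Z(B)=\int_{\mathcal K_B}e^{-\tau b(\Lambda)}\,d\Lambda,\qquad\Psi(B)=-\log Z(B).$$
The set $\mathcal K_B$ has nonempty interior and lies in a translate of the cone $\mathcal K_0$. By (d), the integral is positive and finite, and the corresponding density has moments of all orders. The function $\Psi$ is convex by Prékopa–Leindler.

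Let $\bar\Lambda(B)$ be the mean of this density, and let $S(B)=\bar\Lambda(B)-H(B)$. The mean is an interior point of $\mathcal K_B$, so $S(B)\succ0$. We claim that
$$\Psi(B)-\Psi(0)\le r\|B\|,\qquad b(\bar\Lambda(B))\le\kappa\|B\|+\kappa.\tag{12}$$
The first bound follows from (11) and $\mathcal K_B\supseteq\Lambda_B+\mathcal K_0$.

The second is the estimate of Kalai and Vempala (2006), whose proof is short. The convex set $\mathcal K=\mathcal K_B-\Lambda_B$ contains 0. Hence $t^r\int_{\mathcal K}e^{-tb}=\int_{t\mathcal K}e^{-b}$ is nondecreasing in $t>0$. Its logarithmic derivative at $t=\tau$ is $r/\tau-b(\bar\Lambda(B))+b(\Lambda_B)$, which must be nonnegative.

The key fact is that second differences of $\Psi$ control the derivative of $S$. Write
$$\delta(B_0,B)=\Psi(B_0+B)+\Psi(B_0-B)-2\Psi(B_0).$$

**Lemma 13** *The functions $Z$ and $S$ are differentiable at almost every $B_0$. At such a point, the derivative $\dot S(B)$ of $S$ in any direction $B$ satisfies*
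$$\pm\dot S(B)\preceq\bigl(\log4+\delta(B_0,B)\bigr)\,S(B_0).$$

**Proof** For $\xi\ne0$, the function
$$B\mapsto Z(B)\,\xi'S(B)\xi=\int_{\mathcal K_B}\xi'(\Lambda-H(B))\xi\;e^{-\tau b(\Lambda)}\,d\Lambda$$
is positive and log-concave, by Prékopa–Leindler. So it is differentiable almost everywhere, as is $Z$. Finitely many vectors $\xi$ determine $S$, which proves the first claim.

Now fix $B_0$, $B$ and $\xi\neq0$. Put
$$f_t(\Lambda)=\mathbf 1[\Lambda\in\mathcal K_{B_0+tB}]\,e^{-\tau b(\Lambda)},\qquad h_t(\Lambda)=\xi'(\Lambda-H(B_0+tB))\xi.$$
The functions $Z_t=\int f_t$ and $Y_t=\int h_tf_t$ are log-concave in $t$, and $Y_t/Z_t=\xi'S(B_0+tB)\xi$.

Suppose $f_0(\Lambda_0)f_1(\Lambda_1)>0$, and let $\Lambda$ be the midpoint of $\Lambda_0$ and $\Lambda_1$. Then
$$f_{1/2}(\Lambda)=\sqrt{f_0(\Lambda_0)f_1(\Lambda_1)},\qquad2h_{1/2}(\Lambda)=h_0(\Lambda_0)+h_1(\Lambda_1)\ge h_0(\Lambda_0)\ge0.$$
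Apply Prékopa–Leindler to $h_0^2f_0$, $f_1$ and $2h_{1/2}f_{1/2}$, and then Cauchy–Schwarz. This gives
$$2Y_{1/2}\ge\left(Z_1\int h_0^2f_0\right)^{1/2}\ge Y_0\sqrt{Z_1/Z_0}.$$
By concavity,
$$\frac{d}{dt}\log Y_t\Big|_{t=0}\ge2\log\frac{Y_{1/2}}{Y_0}\ge\log\frac{Z_1}{Z_0}-\log4,\qquad\frac{d}{dt}\log Z_t\Big|_{t=0}\le\log\frac{Z_0}{Z_{-1}}.$$
Subtracting gives $\xi'\dot S(B)\xi\ge-(\log4+\delta(B_0,B))\,\xi'S(B_0)\xi$. Replacing $B$ by $-B$ gives the other inequality. ■

**Choosing the projection.** Start with $B_0=0$ and $U=\mathbf 1^\perp$. As long as some unit vector $w\in U$ has $\delta(B_0,ww')>1$, do the following. Replace $B_0$ by whichever of $B_0\pm ww'$ has the larger value of $\Psi$, and replace $U$ by $U\cap w^\perp$.

Each step raises $\Psi(B_0)$ by more than $1/2$. The chosen vectors are orthonormal, so $\|B_0\|\le1$ throughout. By (12), the process stops after fewer than $2r$ steps. Let $\Pi$ be the projection onto the final subspace $U$. Then $\Pi\mathbf 1=0$ and $\mathrm{rank}(I-\Pi)\le2r$.

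Since $\Psi$ is uniformly continuous on compact sets, we can move $B_0$ slightly to a point where Lemma 13 applies, while keeping
$$\|B_0\|\le\tfrac32,\qquad\delta(B_0,ww')\le\tfrac32\quad\text{for all unit }w\in U.$$

**Constructing $G$.** The matrix $\bar\Lambda(B_0)+\Lambda_{-B_0}$ lies in $\mathcal L$ and dominates $S(B_0)$. By (11) and (12), its $b$-value is at most $4\kappa$. Adding a nonnegative multiple of $I$, we obtain $P\in\mathcal L$ with
$$P\succeq S(B_0)\succ0,\qquad b(P)=4\kappa.$$

Put $G_1(B)=-\dot S(\Pi B\Pi)$, with the derivative taken at $B_0$. Apply Lemma 13 to each term of the spectral decomposition of $\Pi B\Pi$. Since $\log4+\frac32<3$,
$$\pm G_1(B)\preceq3\|B\|_*\,P.$$
The difference $H(\Pi B\Pi)-G_1(B)$ is a derivative of $\bar\Lambda$, so it lies in $\mathcal L$. Let $\ell(B)$ be its $b$-value. Pairing with $X^\circ$ gives
$$|\ell(B)|\le\kappa\|B\|+12\kappa\|B\|_*\le13\kappa\|B\|_*.$$

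Define $P_0=P/(4\kappa)$ and $G(B)=G_1(B)+\ell(B)P_0$. Then $b(P_0)=1$ and
$$\pm G(B)\preceq25\kappa\|B\|_*\,P_0.$$
Moreover, $G(B)-H(\Pi B\Pi)$ lies in $\mathcal L$ and has $b$-value zero. This gives (c), with $X_y$ the chosen preimage of $yy'$. By (11) it also gives (b), with $\Lambda=\Lambda_{\Pi B\Pi}+G(B)-H(\Pi B\Pi)$.

Finally, multiply $G(B)$ and the elements of $\mathcal L$ on both sides by $P_0^{-1/2}$, and multiply each $X_y$ on both sides by $P_0^{1/2}$. This preserves (b), (c) and (d). It turns $P_0$ into $I$, which gives $b(I)=1$ and (a). ■
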